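# Analytic Kernels Cannot Memorize the Majority Class: No Decreasing Loss Makes Their Interpolators Minimax Fair

Claude

*Autonomous unpublished manuscript*

## Abstract

Importance weights lose their effect when a classifier is trained to zero error. Tempered, vector-scaled and polynomial-tailed losses restore control over training margins, in the hope that this gives control over group test errors. We show that for analytic kernels in fixed dimension no decreasing loss gives this control. With $p$ minority and $n$ majority samples and $p/n$ small, every classifier that gradient descent can produce has nearly equal training and test error on the majority class. This holds for arbitrary per-sample losses, weights, adversaries and training times. Consequently, when the classes overlap, every such interpolator misclassifies almost all of the minority class, even if the minimax error is arbitrarily small. For a fixed kernel, including the tangent kernel of an erf network of any depth, a constant imbalance ratio suffices. For Gaussian kernels with data-dependent bandwidth, a polylogarithmic ratio suffices, which is optimal up to the logarithms.

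## 1 Introduction

Overparametrized classifiers can be accurate on average and still fail on a rare group. Group distributionally robust optimization (GDRO) and minimax group fairness address this with a game in which an adversary reweights the groups and a learner fits the reweighted data [Sagawa et al., 2019, Martinez et al., 2020]. For interpolating models, fixed positive weights on the usual losses do not change the limiting classifier [Soudry et al., 2018, Byrd and Lipton, 2019].

A common response is to change the loss [Cao et al., 2019, Kini et al., 2021, Wang et al., 2021, Lu et al., 2022]. The Bi-level GDRO method of [Martinez Gil et al., 2024] also makes the loss adaptive: an adversary reads group errors on held-out data and sets a temperature for each group. On a fixed representation, their tempered loss (TempLoss) yields any prescribed group margins. Their minimax guarantee then assumes that the learner's weighted error is within a factor $\alpha$ of optimal (their Assumption 3.2).

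We ask whether any loss and any adversary can satisfy this assumption while interpolating. Instead of following a particular training trajectory, we use a property they all share: each sample enters the classifier with the sign of its label. This alone limits the complexity of the decision region to roughly the number of minority samples.

**Main contributions.**

- We prove a generalization bound for the majority class that holds uniformly over all gradient-trained classifiers and involves no norm, margin or stopping time. For a fixed analytic kernel it applies at a constant imbalance ratio (Theorem 3.6).
- For Gaussian kernels we prove a bound that is also uniform over bandwidths and learned Mahalanobis metrics (Theorem 3.7).
- We deduce that, for overlapping classes, all these interpolators have minority error close to one (Corollary 3.8). No distribution-independent $\alpha$ is therefore possible, whatever the decreasing loss.

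## 2 Problem Setting

There are two groups, which coincide with the labels. Lower bounds for this case also apply to any groups that refine the labels. Inputs lie in $\Omega=[0,1]^d$.

The majority inputs $z_1,\dots,z_n$ have label $-1$ and are i.i.d. from a law $P_-$ with density at most $B$. The minority inputs $x_1,\dots,x_p\in\Omega$, with $1\le p\le n$, have label $+1$. They are independent of the majority sample and otherwise arbitrary. The minority test law is $P_+$.

A score $f$ predicts $+1$ where $f>0$. We write
$$e_+(f)=P_+(f\le0),\qquad e_-(f)=P_-(f>0),\qquad \hat e_-(f)=\tfrac1n\#\{j:f(z_j)>0\}.$$
The minimax error is $V=\inf_f\max\{e_+(f),e_-(f)\}$, over measurable $f$. A score *interpolates* if it classifies every training sample correctly.

The learner is linear in a representation with kernel $K$ and reproducing kernel Hilbert space $\mathcal H$. Writing $(u_i,y_i)$ for the pooled sample, it starts at $f_0=0$ and iterates
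$$f_{t+1}=(1-\delta_t)f_t-\sum_i w_{t,i}\,\ell_{t,i}'\big(y_if_t(u_i)\big)\,y_iK(\cdot,u_i).\tag{1}$$
Here $\delta_t\in[0,1]$, $w_{t,i}\ge0$, and each loss $\ell_{t,i}$ is nonincreasing. All three may depend on the training set, on held-out data and on the history.

Eq. (1) covers minibatches, oversampling, weight decay, logit adjustment, and the focal, vector-scaled, polynomial-tailed and tempered losses. It also covers Bi-level GDRO, with or without warm starts. Two difficulties arise in analyzing so large a family.

**P1. There is no norm to control.** One class may have a margin arbitrarily smaller than the other's. Margin bounds then say nothing about the sign of $f$.

**P2. There is no preferred scale.** Coefficients may differ by exponential factors, and the bandwidth may be tuned. Any subset of the samples can then determine the prediction at a given point.

## 3 Methodology

All proofs are in Appendix A.

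### 3.1 The classifiers that training can reach

**Definition 3.1.** The *gradient cone* is
$$\mathcal C_K=\Big\{\sum_{i=1}^p a_iK(\cdot,x_i)-\sum_{j=1}^n b_jK(\cdot,z_j):\ a_i,b_j\ge0\Big\}.$$
The set $\mathcal C_K'$ consists of $\mathcal C_K$ and all functions $f+c$, where $c\in\mathbb R$ and $f\in\mathcal C_K$ has $\sum_ia_i=\sum_jb_j$.

**Proposition 3.2.** *The cone $\mathcal C_K$ contains every iterate of Eq. (1), every limit of positively rescaled iterates, and every weighted max-margin classifier with per-sample margins. With an unpenalized intercept, the weighted max-margin classifiers lie in $\mathcal C_K'$.*

The cone has $n+p$ free coefficients. The next lemma shows that they cannot be used to cancel all moments of low order. Let $D_k$ be the least integer $D$ with $\binom{D+d}{d}>k$, so that $1\le D_k\le\lceil dk^{1/d}\rceil$. For a large enough constant $C_1=C_1(d)$, let
$$\Lambda_k=C_1k^{1/d}\log(e^dBn/k).$$

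**Lemma 3.3.** *With probability at least $1-\frac1{2n}$, the following holds for all $1\le k\le n$. If $\mu=\sum_ia_i\delta_{x_i}-\sum_jb_j\delta_{z_j}$, with $a_i,b_j\ge0$ and at most $k$ nonzero $a_i$, then*
$$\max_{|\kappa|\le2D_k}\Big|\int y^\kappa\,d\mu(y)\Big|\ \ge\ e^{-\Lambda_k}\Big(\sum_ia_i+\sum_jb_j\Big),$$
*where $\kappa$ ranges over multi-indices.*

### 3.2 Generalization for a fixed kernel

**Assumption 3.4.** There are a constant $C_K\ge1$ and a connected open set $U\subset\mathbb C^d$ containing $\Omega$ such that:

1. For each $y\in\Omega$, $K(\cdot,y)$ extends holomorphically to $U$ with modulus at most $C_K$.
2. For each $D\ge1$ there is a function $\omega_D\ge1$ on $\Omega$ with $\|\omega_Dx^\kappa\|_{\mathcal H}\le C_K^D$ for all $|\kappa|\le D$.

The second condition says that the model is expressive. By polynomial interpolation, it can fit any labels on distinct points.

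**Proposition 3.5.** *Assumption 3.4 holds for the rational quadratic kernels $(1+\|x-y\|^2/h^2)^{-s}$ with $h,s>0$. It also holds for the Gaussian-process kernel and the neural tangent kernel of an infinitely wide erf network of any depth, with unit weight and bias variances.*

**Theorem 3.6.** *Let $K$ satisfy Assumption 3.4, or be a Gaussian kernel of fixed bandwidth. For every $\varepsilon>0$ there is $\rho=\rho(\varepsilon,d,B,K)>0$ such that, if $p\le\rho n$, then with probability at least $1-1/n$,*
$$\sup_{f\in\mathcal C_K'}|e_-(f)-\hat e_-(f)|\le\varepsilon .$$

Thus $\mathcal H$ can memorize the majority sample, but training cannot. Since $\rho$ does not depend on $n$, the theorem applies to a fixed class prior as both samples grow.

### 3.3 Generalization at every bandwidth

Interpolation is usually achieved by shrinking the bandwidth with the sample size, which Theorem 3.6 does not cover. For a positive definite matrix $A$, let $K_A(x,y)=\exp(-\frac12(x-y)^\top A(x-y))$.

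**Theorem 3.7.** *There is $C=C(d)$ such that, for $n\ge3$, with probability at least $1-1/n$,*
$$e_-(f)\le\hat e_-(f)+CB\log^2n\,\Big(\frac pn\Big)^{\frac1{2d+2}}$$
*simultaneously for all $A\succeq n^{-2}I$ and all $f\in\mathcal C_{K_A}$.*

The condition on $A$ only excludes bandwidths larger than $n$. Arbitrarily small bandwidths are allowed, and $A$ may be learned from the data.

The proof groups the points of $\Omega$ by the number $k$ of minority samples that matter there. About $p/k$ convex regions cover most of the positively classified points with a given $k$. On each region, Lemma 3.3 lets us describe the sign of $f$ with about $k$ parameters. The total is about $p$ at every scale.

### 3.4 Addressing minimax fairness in the zero training error regime

Let $\mathrm{ROC}(t)=\sup\{P_+(E):P_-(E)\le t\}$. We say that the classes *overlap* if $P_+$ is absolutely continuous with respect to $P_-$. This holds, for example, if any positive fraction of the minority is mislabeled at random. Overlap implies $\mathrm{ROC}(t)\to0$ as $t\to0$.

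**Corollary 3.8.** *Suppose the classes overlap.*

*(a) Let $K$ be as in Theorem 3.6. For every $\varepsilon>0$ there is $\rho>0$ such that, if $p\le\rho n$, then with probability at least $1-1/n$ every interpolating $f\in\mathcal C_K'$ has $e_+(f)\ge1-\varepsilon$.*

*(b) If $n\to\infty$ and $p\log^{4d+4}n=o(n)$, then the infimum of $e_+(f)$ over all $A\succeq n^{-2}I$ and all interpolating $f\in\mathcal C_{K_A}$ tends to $1$ in probability.*

*Both statements also hold for random mixtures of such classifiers.*

The next result shows that some growing imbalance is needed in (b). It also shows that an interpolator can escape if the two classes use different kernels. It is the calculation of [Cover and Hart, 1967] applied to the weighted-distance rule of [Barandela et al., 2003].

**Proposition 3.9.** *Let $P_\pm$ have densities $\pi_\pm$, let the $x_i$ be i.i.d. from $P_+$, and fix $c>0$. Define*
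$$f(x)=\sum_ie^{-\|x-x_i\|^2/2h_+^2}-\sum_je^{-\|x-z_j\|^2/2h_-^2},\qquad h_+/h_-=(cn/p)^{1/d}.$$
*Almost surely $f$ interpolates for small $h_+$. Letting first $h_+\to0$ and then $p,n\to\infty$,*
$$\mathbb Ee_+(f)\to\int\frac{\pi_+\pi_-}{c\pi_++\pi_-},\qquad \mathbb Ee_-(f)\to\int\frac{c\,\pi_+\pi_-}{c\pi_++\pi_-}.$$
*For $c=1$ both limits are at most $2V$.*

If $p/n=c$ is constant, the two bandwidths agree, so $f$ lies in a gradient cone. Its expected minority error stays bounded away from one. The threshold in Corollary 3.8(b) is therefore optimal up to logarithmic factors.

## 4 Related Work

Guarantees on the test error of interpolators trained with modified losses mostly concern linear models on high-dimensional mixtures [Kini et al., 2021, Wang et al., 2021, Behnia et al., 2022]. There each sample has a nearly private direction in which it can be memorized. This is also the mechanism in Appendix D of [Martinez Gil et al., 2024]. Our results show that unlimited capacity is not a substitute for these directions.

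The closest impossibility result is due to [Wald et al., 2023]. They construct high-dimensional Gaussian mixtures on which any rule that returns a linear interpolator with a prescribed margin fails in some shifted environment. Their result allows arbitrary learning rules. Ours treats nonlinear models, every overlapping pair of class distributions with bounded majority density, and the error on a group seen in training. The work in [Zhai et al., 2023] shows that a broad class of reweighting schemes behaves like unweighted training under the squared and logistic losses, which leaves open the use of other losses. The benefits of undersampling are studied in [Chatterji et al., 2022, Chaudhuri et al., 2023].

Minimum-norm kernel regression is known to be inconsistent in fixed dimension [Rakhlin and Zhai, 2019], and [Medvedev et al., 2024] treat Gaussian kernels of varying bandwidth under a universality ansatz. Those results concern one estimator and its mean squared error. Polynomial approximation was used by [Belkin, 2018] to bound the capacity of norm balls of smooth kernels. The gradient cone has no norm bound.

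For $d=1$, the Gaussian case follows from Descartes' rule of signs [Karlin, 1968]. Squared polynomials that vanish on a support are standard certificates in nonnegative super-resolution [de Castro and Gamboa, 2012]. Positivity and complex analysis also explain the self-regularization of mixture likelihood estimators [Polyanskiy and Wu, 2020, Han et al., 2026]. Our proofs use the volume-sampling argument of [Deshpande et al., 2006] and random hitting sets as in [Haussler and Welzl, 1987].

## 5 A Worked Example

Fix $0<v<1/2$. Let $P_+$ have density $2(1-v)$ where the first coordinate exceeds $1/2$ and density $2v$ elsewhere. Let $P_-$ be its mirror image.

Thresholding the first coordinate gives error $v$ on both classes. Every classifier has $e_++e_-\ge\int\min(\pi_+,\pi_-)=2v$, so $V=v$. For each kernel above, $\mathcal H$ contains a function with this optimal sign pattern.

Here $\mathrm{ROC}(t)\le t/v$. Theorem 3.6 with $\varepsilon=v^2$ shows that, at a fixed and sufficiently small class ratio, with probability at least $1-1/n$,
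$$e_+(f)\ge1-v-\hat e_-(f)/v\qquad\text{for all }f\in\mathcal C_K'.$$

Every interpolator in $\mathcal C_K'$ thus has worst-group error at least $1-v$, while the optimum is $v$. For the uniform group prior, the population form of Assumption 3.2 in [Martinez Gil et al., 2024] requires $\alpha\ge(1-v)/(2v)$, which is unbounded as $v\to0$.

Approximate interpolation does not help either. Any $f\in\mathcal C_K'$ with $e_+(f)\le2v$ must have $\hat e_-(f)\ge v(1-3v)$. For small $v$, this is almost the training error of the optimal threshold.

## 6 Conclusions and Limitations

For analytic kernels in fixed dimension, control of training margins does not give control of group errors. Under sufficient imbalance, a fair learner must leave majority samples unfitted, discard them, or leave the gradient cone.

The constants deteriorate quickly with $d$, and the results say nothing when the dimension is comparable to the sample size. They concern a rare label, and do not cover a rare subgroup within balanced labels. They also do not cover ReLU tangent kernels or general feature learning. Non-monotone losses such as the square loss, and coordinate-wise preconditioners such as Adam, can leave the cone.

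Theorem 3.7 does not extend to a free intercept, because a constant minus narrow bumps can memorize the majority. We do not know whether its logarithmic factors can be removed.

## References

[Barandela et al., 2003] Barandela, R., Sánchez, J. S., García, V., and Rangel, E. Strategies for learning in class imbalance problems. *Pattern Recognition*, 36.

[Behnia et al., 2022] Behnia, T., Wang, K., and Thrampoulidis, C. On how to avoid exacerbating spurious correlations when models are overparameterized. arXiv:2206.12739.

[Belkin, 2018] Belkin, M. Approximation beats concentration? An approximation view on inference with smooth radial kernels. *COLT*.

[Brudnyi and Ganzburg, 1973] Brudnyi, Y. and Ganzburg, M. On an extremal problem for polynomials in $n$ variables. *Math. USSR Izvestiya*, 7.

[Byrd and Lipton, 2019] Byrd, J. and Lipton, Z. What is the effect of importance weighting in deep learning? *ICML*.

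[Cao et al., 2019] Cao, K., Wei, C., Gaidon, A., Arechiga, N., and Ma, T. Learning imbalanced datasets with label-distribution-aware margin loss. *NeurIPS*.

[Chatterji et al., 2022] Chatterji, N., Haque, S., and Hashimoto, T. Undersampling is a minimax optimal robustness intervention in nonparametric classification. arXiv preprint.

[Chaudhuri et al., 2023] Chaudhuri, K., Ahuja, K., Arjovsky, M., and Lopez-Paz, D. Why does throwing away data improve worst-group error? *ICML*.

[Cover and Hart, 1967] Cover, T. and Hart, P. Nearest neighbor pattern classification. *IEEE Trans. Information Theory*, 13.

[de Castro and Gamboa, 2012] de Castro, Y. and Gamboa, F. Exact reconstruction using Beurling minimal extrapolation. *J. Math. Anal. Appl.*, 395.

[Deshpande et al., 2006] Deshpande, A., Rademacher, L., Vempala, S., and Wang, G. Matrix approximation and projective clustering via volume sampling. *Theory of Computing*, 2.

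[Devroye et al., 1996] Devroye, L., Györfi, L., and Lugosi, G. *A Probabilistic Theory of Pattern Recognition*. Springer.

[Han et al., 2026] Han, Y., Shen, Y., and Wu, Y. Self-regularization and structural adaptation of NPMLE for Gaussian mixture models in all dimensions. arXiv:2610.40566.

[Haussler and Welzl, 1987] Haussler, D. and Welzl, E. ε-nets and simplex range queries. *Discrete Comput. Geom.*, 2.

[Karlin, 1968] Karlin, S. *Total Positivity*. Stanford University Press.

[Kini et al., 2021] Kini, G., Paraskevas, O., Oymak, S., and Thrampoulidis, C. Label-imbalanced and group-sensitive classification under overparameterization. *NeurIPS*.

[Lee et al., 2019] Lee, J., Xiao, L., Schoenholz, S., Bahri, Y., Novak, R., Sohl-Dickstein, J., and Pennington, J. Wide neural networks of any depth evolve as linear models under gradient descent. *NeurIPS*.

[Lu et al., 2022] Lu, Y., Ji, W., Izzo, Z., and Ying, L. Importance tempering: Group robustness for overparameterized models. arXiv:2209.08745.

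[Martinez et al., 2020] Martinez, N., Bertran, M., and Sapiro, G. Minimax Pareto fairness: A multi objective perspective. *ICML*.

[Martinez Gil et al., 2024] Martinez Gil, N., Bertran, M., and Sapiro, G. Achieving group distributional robustness and minimax group fairness with interpolating classifiers. *AISTATS*.

[Medvedev et al., 2024] Medvedev, M., Vardi, G., and Srebro, N. Overfitting behaviour of Gaussian kernel ridgeless regression: Varying bandwidth or dimensionality. arXiv:2409.03891.

[Polyanskiy and Wu, 2020] Polyanskiy, Y. and Wu, Y. Self-regularizing property of nonparametric maximum likelihood estimator in mixture models. arXiv preprint.

[Rakhlin and Zhai, 2019] Rakhlin, A. and Zhai, X. Consistency of interpolation with Laplace kernels is a high-dimensional phenomenon. *COLT*.

[Sagawa et al., 2019] Sagawa, S., Koh, P. W., Hashimoto, T., and Liang, P. Distributionally robust neural networks for group shifts. arXiv:1911.08731.

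[Soudry et al., 2018] Soudry, D., Hoffer, E., Nacson, M. S., Gunasekar, S., and Srebro, N. The implicit bias of gradient descent on separable data. *JMLR*, 19.

[Wald et al., 2023] Wald, Y., Yona, G., Shalit, U., and Carmon, Y. Malign overfitting: Interpolation can provably preclude invariance. *ICLR*.

[Wang et al., 2021] Wang, K. A., Chatterji, N., Haque, S., and Hashimoto, T. Is importance weighting incompatible with interpolating classifiers? arXiv:2112.12986.

[Zhai et al., 2023] Zhai, R., Dan, C., Kolter, Z., and Ravikumar, P. Understanding why generalized reweighting does not improve over ERM. *ICLR*.

## A Proofs

Unless stated otherwise, $C$ denotes a constant that depends only on $d$ and may change between occurrences. Let $\Delta_R=\{\xi\in\mathbb C^d:\max_l|\xi_l|\le R\}$ and $c_d=4d\cdot7^d$. We use five classical facts.

**(F1) Remez inequality** [Brudnyi and Ganzburg, 1973]. Let $W\subset\mathbb R^d$ be a convex body, let $Z\subset W$ have positive volume, and let $q$ be a real polynomial of degree at most $D$. Then $\sup_W|q|\le(4d\,\mathrm{vol}\,W/\mathrm{vol}\,Z)^D\sup_Z|q|$.

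**(F2) Bernstein's growth bound.** A polynomial $q$ of degree at most $D$ satisfies $\sup_{\Delta_3}|q|\le7^{dD}\sup_{[-1,1]^d}|q|$. This is the Bernstein ellipse bound applied in each variable, using $3+\sqrt{10}<7$.

**(F3) Propagation of smallness.** Let $U\subset\mathbb C^d$ be open and connected, with $\Omega\subset U$, and let $O\subset U$ be open and nonempty. There is $\theta\in(0,1]$ such that $\sup_\Omega|g|\le(\sup_O|g|)^\theta$ for all holomorphic $g$ on $U$ with $|g|\le1$. This is Hadamard's three-balls inequality applied along a chain of balls.

**(F4) VC bounds** [Devroye et al., 1996, Chapters 12–13]. Suppose a class of sets has at most $\Pi$ traces on any $2n$ points. With probability at least $1-\frac1{2n}$, empirical and true probabilities differ by at most $C\sqrt{\log(2n\Pi)/n}$ on the whole class. The sets $\{g>0\}$, with $g$ in a linear space of dimension $v$, satisfy $\Pi\le(2n+1)^v$. They also satisfy $\Pi\le(2en/v)^v$ when $v\le n$.

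**(F5) John's theorem.** Every convex body in $\mathbb R^d$ is an affine image of a convex body lying between the centered balls of radii $1$ and $d$.

### A.1 Proof of Proposition 3.2

Since $-w_{t,i}\ell'_{t,i}\ge0$, Eq. (1) preserves the cone. The cone is finitely generated, hence closed.

By the KKT conditions, the minimizer of $\|f\|_{\mathcal H}$ subject to $y_if(u_i)\ge m_i$ is a nonnegative combination of the functions $y_iK(\cdot,u_i)$. With an intercept, stationarity in the intercept adds the condition $\sum a_i=\sum b_j$. ∎

### A.2 Proof of Lemma 3.3

**Step 1: the event.** For each nonempty $I\subset[p]$ of size $r$, fix a polynomial $q_I$ of degree at most $D_r$ that vanishes at $x_i$ for all $i\in I$ and has a coefficient vector of Euclidean norm one. It exists by counting dimensions, and it does not depend on the $z_j$.

By Parseval's identity, $|q_I|\ge1$ somewhere on the unit torus. The map $y\mapsto2y-1$ sends the torus into $\Delta_3$ and $\Omega$ onto $[-1,1]^d$. So (F2) gives $\sup_\Omega|q_I|\ge7^{-dD_r}$. Set
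$$\eta_r=\frac1B\Big(\frac r{20n}\Big)^8,\qquad\theta_r=(\eta_r/c_d)^{D_r}.$$
By (F1), the set $\{|q_I|<\theta_r\}\cap\Omega$ has volume at most $\eta_r$. Call $z_j$ *exceptional for $I$* if it lies in this set.

Let $h=\lceil r/2\rceil$. The probability that some $I$ of size $r$ has at least $h$ exceptional points is at most
$$\binom pr\binom nh(B\eta_r)^h\le\Big(\frac{2en}r\Big)^{3h}\Big(\frac r{20n}\Big)^{8h}\le\Big(\frac r{20n}\Big)^{2r}.$$
The sum over $1\le r\le n$ is at most $\frac1{2n}$. From now on, assume that every $I$ has fewer than $|I|/2$ exceptional points.

We have $\theta_r\ge e^{-\psi(r)}$, where $\psi(r)=Cr^{1/d}\log(e^dBn/r)$. The function $\psi$ is nondecreasing on $[1,n]$.

**Step 2: moment matrices.** If $\sum b_j\ge2\sum a_i$, the moment of order zero proves the claim. Otherwise rescale so that $\sum a_i=1$ and $\sum b_j<2$. Let $\delta$ be the maximum in the statement.

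Let $v(y)\in\mathbb R^m$ list the monomials of degree at most $D_k$. Then $k<m\le(d+1)k$, and $\|v(y)\|^2\le m$ on $\Omega$. Define
$$M_+=\sum_ia_iv(x_i)v(x_i)^\top,\qquad M_-=\sum_jb_jv(z_j)v(z_j)^\top.$$
Then $\|M_+-M_-\|_{\rm op}\le m\delta$. The matrix $M_+$ has rank at most $k$. Its eigenvalues $\sigma_1\ge\sigma_2\ge\cdots$ satisfy $\sigma_1\ge1$, because one diagonal entry equals $1$.

**Step 3: a range where the numerical rank is stable.** Put $t_0=1$ and
$$r_l=\#\{i:\sigma_i\ge t_l\},\qquad t_{l+1}=\frac{t_l}{4m^3}\,e^{-2\psi(\min\{2r_l,k\})}.$$
Then $1\le r_0\le r_1\le\dots\le k$. Let $l$ be the first index with $r_{l+1}\le2r_l$. We have $l\le\log_2k$, and $r_i\le2^{i-l}k$ for $i\le l$. Since $\psi(2^{-j}k)\le2^{-j/d}(1+j)\psi(k)$, summing over $i\le l$ gives
$$\log(1/t_{l+1})\le C\psi(k)+C\log^2(2k)\le C\psi(k).\tag{2}$$

**Step 4: a polynomial that is small on the positive part.** Let $r=r_{l+1}$ and $c_i=\sqrt{a_i}\,v(x_i)$. Let $G_I$ be the Gram determinant of $(c_i)_{i\in I}$, and let $S_r$ be the $r$-th elementary symmetric function of the $\sigma_i$. The Cauchy–Binet formula gives $\sum_{|I|=r}G_I=S_r>0$ and
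$$\sum_{|I|=r}G_I\sum_i\mathrm{dist}^2\big(c_i,\mathrm{span}(c_{i'}:i'\in I)\big)=(r+1)S_{r+1}\le(r+1)S_r\sum_{i>r}\sigma_i .$$
So for some $I$ of size $r$, the inner sum is at most $(r+1)\sum_{i>r}\sigma_i\le m^2t_{l+1}$.

The coefficient vector $q$ of $q_I$ is a unit vector orthogonal to that span. Hence $q^\top M_+q\le m^2t_{l+1}$.

**Step 5: comparing ranks.** Suppose $m\delta\le t_{l+1}$. Then
$$\sum_jb_jq_I(z_j)^2=q^\top M_-q\le2m^2t_{l+1}.$$
Since $r\le\min\{2r_l,k\}$, the non-exceptional points have total weight at most $2m^2t_{l+1}/\theta_r^2\le t_l/(2m)$. Their contribution to $M_-$ has norm at most $t_l/2$.

The exceptional points contribute a matrix of rank less than $r/2\le r_l$. Thus $M_+$ is within $t_l/2+t_{l+1}<t_l$ of a matrix of rank less than $r_l$. By Weyl's inequality $\sigma_{r_l}<t_l$, contradicting the definition of $r_l$.

Therefore $\delta>t_{l+1}/m$. Eq. (2) and $\sum a_i+\sum b_j<3$ complete the proof. ∎

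### A.3 Replacing an analytic function by a polynomial

**Lemma A.1.** *Let $0<\varepsilon\le1$ and $R\ge4c_d/\varepsilon$. Let $g$ be holomorphic near $\Delta_R$ and real at real points, with $\sup_{\Delta_R}|g|\le M$ and $\sup_{\Delta_2}|g|\ge M_0>0$. Let $E\ge1$ be an integer with*
$$(\varepsilon R/2c_d)^E\ge4M/M_0.$$
*Then there is a real polynomial $G$ of degree at most $E$ such that, within $[-1,1]^d$, we have $\{G>0\}\subset\{g>0\}$, and $\{g\ge0\}\setminus\{G>0\}$ has relative volume at most $\varepsilon$.*

*Proof.* By Cauchy's estimate, the homogeneous part of $g$ of degree $j$ is at most $M(2/R)^j$ in modulus on $\Delta_2$. So the Taylor polynomial $G_0$ of degree $E$ satisfies, on $\Delta_2$,
$$|g-G_0|\le\delta:=M(2/R)^E\le\tfrac14M_0(\varepsilon/c_d)^E.$$
By (F2), $\sup_{[-1,1]^d}|G_0|\ge\frac34M_07^{-dE}$.

If $\{|G_0|\le\delta\}$ had relative volume at least $\varepsilon$, then (F1) would bound this supremum by $(4d/\varepsilon)^E\delta\le\frac14M_07^{-dE}$, a contradiction.

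Take $G=G_0-\delta$. Then $G>0$ implies $g>0$, while $g\ge0$ and $G\le0$ together imply $|G_0|\le\delta$. ∎

### A.4 Proof of Theorem 3.6

Here $C$ may also depend on $K$, and $C_\varepsilon$ may depend on $d$, $K$ and $\varepsilon\le1$. Work on the event of Lemma 3.3. Put $\Lambda=\Lambda_p$ and $D=2D_p\le C\Lambda$.

Write $f=c+\int K(\cdot,y)\,d\mu(y)$, where $\mu=\sum a_i\delta_{x_i}-\sum b_j\delta_{z_j}$ and $c\,\mu(\Omega)=0$. If all coefficients vanish, $f$ is constant and there is nothing to prove. Otherwise rescale so that $\sum a_i+\sum b_j=1$. We may assume $|c|\le\sup_{\Omega^2}|K|$, since otherwise $f$ has constant sign.

**Kernels satisfying Assumption 3.4.** Apply Lemma 3.3 to the measure $\omega_D\mu$. For some $|\kappa|\le D$,
$$e^{-\Lambda}\le\Big|\int\omega_Dy^\kappa\,d\mu\Big|=|\langle f-c,\omega_Dx^\kappa\rangle_{\mathcal H}|\le C_K^D\|f-c\|_{\mathcal H}.$$
Also $\|f-c\|_{\mathcal H}^2=\int(f-c)\,d\mu=\int f\,d\mu\le\sup_\Omega|f|$. Hence
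$$\sup_\Omega|f|\ge e^{-C\Lambda},\qquad\sup_U|f|\le2C_K.\tag{3}$$

Let $R=4c_d/\varepsilon$. Partition $\Omega$ into at most $C_\varepsilon$ congruent cubes, and give each one affine coordinates in which it is $[-1,1]^d$. Take the cubes small enough that each polydisc $\Delta_R$ lies in $U$.

By (F3) and Eq. (3), $\sup_{\Delta_2}|f|\ge e^{-C_\varepsilon\Lambda}$ for every cube. Lemma A.1 therefore applies to $f$ and to $-f$ on every cube, with $E=\lceil C_\varepsilon\Lambda\rceil$.

**The Gaussian kernel of bandwidth $h$.** Expand
$$K(x,y)=e^{-\|x\|^2/2h^2}e^{-\|y\|^2/2h^2}\sum_\kappa\frac{x^\kappa y^\kappa}{\kappa!\,h^{2|\kappa|}}.\tag{4}$$
This shows that $\omega=e^{(d-\|x\|^2)/2h^2}\ge1$ satisfies $\|\omega x^\kappa\|_{\mathcal H}\le C^DD^{D/2}$ for $|\kappa|\le D$. The argument above now gives $\sup_\Omega|f|\ge e^{-C\Lambda}D^{-D}$.

Use the single cube $\Omega$ and take $R=4c_d\sqrt D/\varepsilon$. Since $|K(w,y)|\le e^{\|\mathrm{Im}\,w\|^2/2h^2}$, we have $|f|\le e^{C_\varepsilon D}$ on $\Delta_R$. Now $\varepsilon R/2c_d=2\sqrt D$, so Lemma A.1 again applies with $E=\lceil C_\varepsilon\Lambda\rceil\ge2D$.

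**Uniform convergence.** In both cases we obtain sets $Z_\pm\subset\{\pm f>0\}$ with $\mathrm{vol}(\{\pm f\ge0\}\setminus Z_\pm)\le\varepsilon$. They are positivity sets of functions in a fixed linear space of piecewise polynomials. The dimension of this space is
$$v\le C_\varepsilon\Lambda^d\le C_\varepsilon\,p\log^d(e^dBn/p).$$

As $\rho\to0$, both $v/n$ and $(\log n)/n$ tend to zero uniformly over $1\le p\le\rho n$. For small $\rho$, the deviation in (F4) is therefore at most $\varepsilon$.

Using $Z_+$ gives $e_-\le\hat e_-+(B+1)\varepsilon$. Using $Z_-$ gives $1-e_-\le1-\hat e_-+(B+1)\varepsilon$. Replacing $\varepsilon$ by $\varepsilon/(B+1)$ completes the proof. ∎

### A.5 Proof of Theorem 3.7

Put $\lambda=\log n$ and $\varepsilon=\lambda(p/n)^{1/(2d+2)}\ge1/n$. We may assume $B\le n$ and $\varepsilon\le1/2$, since otherwise the bound is trivial. In particular $2p\le n$.

Let $k$ range over the powers of two with $1\le k<2p$. Set $\Gamma_k=C_2k^{1/d}\lambda$, with $C_2=C_2(d)$ large enough that $\Gamma_k\ge\max\{\Lambda_k,\log2p\}$. Work on the event of Lemma 3.3.

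Fix $A$ and $f\in\mathcal C_{K_A}$. After absorbing positive constants into the coefficients,
$$F(x):=e^{x^\top Ax/2}f(x)=\sum_it_i(x)-\sum_js_j(x),\qquad t_i=a_ie^{x_i^\top Ax},\quad s_j=b_je^{z_j^\top Ax}.$$
Merge terms with equal $x_i$ and drop those with $a_i=0$. If none remain, then $e_-(f)=0$. Otherwise define
$$S=\{x\in\Omega:F(x)>0\},\qquad t_*=\max_it_i,\qquad T=\sum_it_i+\sum_js_j,$$
and $\mu_x=\sum_it_i(x)\delta_{x_i}-\sum_js_j(x)\delta_{z_j}$. For $w\in\mathbb C^d$,
$$F(x+A^{-1}w)=\int e^{y^\top w}\,d\mu_x(y).\tag{5}$$

**Step 1: the scale of a point.** Let $I_k(x)=\{i:t_i(x)\ge e^{-2\Gamma_k}t_*(x)\}$. The *scale* of $x$ is the least $k$ with $|I_k(x)|\le k$. It exists because the largest $k$ is at least $p$. Let $S_k$ be the set of points of $S$ with scale $k$.

For $x\in S_k$ we have $|I_k(x)|>k/2$. This is clear for $k=1$, and otherwise follows from $I_k(x)\supset I_{k/2}(x)$.

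Deleting the positive atoms outside $I_k(x)$ changes each moment of $\mu_x$ by at most $pe^{-2\Gamma_k}t_*(x)\le\frac12e^{-\Gamma_k}t_*(x)$. Lemma 3.3 applies to the remaining measure, so
$$\max_{|\kappa|\le2D_k}\Big|\int y^\kappa d\mu_x\Big|\ge\tfrac12e^{-\Gamma_k}t_*(x)\qquad\text{for }x\in S_k.\tag{6}$$

**Step 2: covering by convex sets.** Draw $\lceil2p\lambda/k\rceil$ positive indices independently and uniformly. For $x\in S_k$, they all miss $I_k(x)$ with probability at most $1/n$. By Fubini's theorem, some index set $J_k$ with $|J_k|\le4p\lambda/k$ meets $I_k(x)$ for all $x\in S_k$ outside a set of volume $1/n$. For $j\in J_k$, define
$$W_{k,j}=\{x\in\Omega:\ t_j(x)\ge t_{j'}(x)\ \text{for all } j'\in J_k,\quad T(x)\le2pe^{2\Gamma_k}t_j(x)\}.$$

These sets are convex, because the first conditions are affine and $T/t_j$ is a sum of exponentials of affine functions. For fixed $k$ they overlap only in hyperplanes, so their volumes sum to at most one.

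Suppose $x\in S_k$ and $J_k$ meets $I_k(x)$. Let $j$ maximize $t_j(x)$ over $J_k$. Since $F(x)>0$, we have $T(x)\le2pt_*(x)\le2pe^{2\Gamma_k}t_j(x)$. Hence $x\in W_{k,j}$.

Discard the sets $W_{k,j}$ of volume less than $n^{-2}$. This loses volume at most $1/n$ for each $k$.

**Step 3: covering by boxes.** By (F5), write each remaining set as $W=x_W+LW'$, with $W'$ between the centered balls of radii $1$ and $d$. Since $\|L\|\le\sqrt d$ and $|\det L|\ge n^{-2}/C$, we have $\|L^{-1}\|\le Cn^2$.

Let $R=4c_d/\varepsilon$. Take a grid of cubes of half-side $a=\varepsilon/(2R\sqrt d)$, and keep those that meet $(1-\varepsilon)W'$. Dilating a kept cube by $R$ about its center gives a set within distance $\varepsilon$ of $(1-\varepsilon)W'$. By convexity, this set lies in $W'$.

Call the images of the kept cubes in $W$ *boxes*. There are at most $C\varepsilon^{-2d}$ of them, and they cover all but a fraction $d\varepsilon$ of $W$. Each box has coordinates $x=x_c+aL\xi$ with $\xi\in[-1,1]^d$, where $\|(aL)^{-1}\|\le Cn^4$.

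**Step 4: the sign of $F$ on a box.** Take a box in $W_{k,j}$ that contains a point $x_0\in S_k$. Let $g=F/t_j$, viewed as a function of $\xi$.

For $\xi\in\Delta_R$, the real part of $x$ lies in $W_{k,j}$. Therefore
$$|g(\xi)|\le(T/t_j)(\mathrm{Re}\,x)\le2pe^{2\Gamma_k}\le e^{3\Gamma_k}.$$

For the lower bound, recall that $\|A^{-1}\|\le n^2$. So there is $\tau=n^{-6}/C\le1$ such that $x_0+A^{-1}w$ has coordinates in $\Delta_2$ for every $w\in\Delta_\tau$. At these points $|t_j|\le e^dt_*(x_0)$. Cauchy's estimate applied to Eq. (5) gives
$$\Big|\int y^\kappa d\mu_{x_0}\Big|\le\kappa!\,\tau^{-|\kappa|}e^dt_*(x_0)\sup_{\Delta_2}|g|.$$
For $|\kappa|\le2D_k$ we have $\kappa!\,\tau^{-|\kappa|}\le e^{C\Gamma_k}$. Eq. (6) then yields $\sup_{\Delta_2}|g|\ge e^{-C\Gamma_k}$.

Lemma A.1 now gives a polynomial $G$ of degree at most $E_k=\lceil C\Gamma_k\rceil$. Within the box, $\{G>0\}$ is contained in $S$, and it covers $S$ up to a fraction $\varepsilon$ of the box's volume.

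Let $Z$ be the union of the sets $\text{box}\cap\{G>0\}$ over all these boxes and all $k$. Then $Z\subset S$. There are at most $C\lambda$ values of $k$, so
$$\mathrm{vol}(S\setminus Z)\le\sum_k\big(2/n+d\varepsilon+\varepsilon\big)\le C\lambda\varepsilon.$$

**Step 5: counting.** For each $k$, the set $Z$ has at most $N_k=\lceil C(p\lambda/k)\varepsilon^{-2d}\rceil$ pieces. Each piece is defined by $2d$ affine inequalities and one polynomial inequality of degree at most $E_k$.

The class of all unions of this form does not depend on $A$, on $f$ or on the sample. By (F4), its number of traces on $2n$ points satisfies
$$\log\Pi\le C\lambda\sum_kN_k(E_k+1)^d\le C\lambda\sum_k\frac{p\lambda}k\,\varepsilon^{-2d}\,k\lambda^d\le Cp\lambda^{d+3}\varepsilon^{-2d}.$$
Since $Z\subset S$, the empirical mass of $Z$ is at most $\hat e_-(f)$. On the event of (F4), we obtain
$$e_-(f)\le P_-(Z)+CB\lambda\varepsilon\le\hat e_-(f)+C\sqrt{\frac{p\lambda^{d+3}}{n\varepsilon^{2d}}}+CB\lambda\varepsilon.$$
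By the choice of $\varepsilon$, the last two terms sum to at most $CB\lambda^2(p/n)^{1/(2d+2)}$. The two events hold together with probability at least $1-1/n$. ∎

### A.6 Proof of Corollary 3.8

By definition, $e_+(f)\ge1-\mathrm{ROC}(e_-(f))$. An interpolator has $\hat e_-(f)=0$. Apply Theorem 3.6 or Theorem 3.7, and use $\mathrm{ROC}(t)\to0$ as $t\to0$. The error of a mixture is the average of the errors of its components. ∎

### A.7 Proof of Proposition 3.5

A kernel that is real analytic on $\mathbb R^d\times\mathbb R^d$ satisfies the first condition, by compactness of $\Omega^2$. For the second condition we use the standard criterion that $K\succeq\gamma\,g\otimes g$ implies $\|g\|_{\mathcal H}\le\gamma^{-1/2}$.

It therefore suffices to find $\omega\ge C^{-D}$ such that $K\succeq C^{-D}(\omega x^\kappa)\otimes(\omega x^\kappa)$ for all $|\kappa|\le D$. Here $C$ may depend on $K$.

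**Rational quadratic kernels.** These are real analytic, and
$$K(x,y)=\frac1{\Gamma(s)}\int_0^\infty e^{-t\|x-y\|^2/h^2}\,t^{s-1}e^{-t}\,dt.$$
Let $t_0=D\max\{1,h^2\}$. For $t\ge t_0$ we have $(2t/h^2)^{|\kappa|}\ge\kappa!$. By Eq. (4), the Gaussian in the integrand then dominates $g_t\otimes g_t$, where $g_t=e^{-t\|x\|^2/h^2}x^\kappa$.

On $[t_0,t_0+1]$ the mixing density is at least $C^{-D}$. Jensen's inequality gives the claim with $\omega=\int_{t_0}^{t_0+1}e^{-t\|x\|^2/h^2}dt$.

**Erf networks.** The Gaussian-process kernels $\Sigma_l$ and tangent kernels $\Theta_l$ obey the following recursion [Lee et al., 2019]. Start from $\Sigma_0=\Theta_0=1+x^\top y$, and put
$$u_l(x)=\sqrt{2/(1+2\Sigma_l(x,x))},\qquad c_l=(u_l\otimes u_l)\,\Sigma_l.$$
Then
$$\Sigma_{l+1}=1+\tfrac2\pi\arcsin c_l,\qquad\Theta_{l+1}=\Sigma_{l+1}+\tfrac2\pi\,\Theta_l\,(u_l\otimes u_l)\,(1-c_l^2)^{-1/2}.$$
Since $|c_l|<1$, all these kernels are real analytic.

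The Taylor coefficients of $\arcsin$ are nonnegative, and the one of order $2D+1$ is at least $C^{-D}$. Also $(1+x^\top y)^{2D+1}\succeq x^\kappa\otimes x^\kappa$. This proves the claim for $\Sigma_1$, with $\omega=u_0^{2D+1}$.

Finally, $\Sigma_{l+1}\succeq\frac2\pi(u_l\otimes u_l)\Sigma_l$, where $u_l$ is bounded below on $\Omega$, and $\Theta_l\succeq\Sigma_l$. The claim follows for every $l\ge1$. ∎

### A.8 Proof of Proposition 3.9

Almost surely all training inputs are distinct, so $f$ interpolates for small $h_+$. Let $R_\pm(x)$ be the distance from $x$ to the nearest sample of each class. As $h_+\to0$, for almost every $x$ the prediction is eventually $+1$ exactly when $R_+/h_+<R_-/h_-$. This condition is $pR_+^d<c\,nR_-^d$.

Let $v_d$ be the volume of the unit ball, and let $x$ be a Lebesgue point of both densities with $\pi_+(x)+\pi_-(x)>0$. The independent variables $pv_dR_+^d$ and $nv_dR_-^d$ converge in law to exponential variables with rates $\pi_+(x)$ and $\pi_-(x)$, where rate zero means $+\infty$. The probability of predicting $+1$ at $x$ therefore tends to $c\pi_+(x)/(c\pi_+(x)+\pi_-(x))$. Dominated convergence gives both limits.

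For $c=1$, each limit is at most $\int\min(\pi_+,\pi_-)=\inf_f\,(e_+(f)+e_-(f))\le2V$. ∎
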